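# A Near-Linear-Time Approximation Scheme for Two-Dimensional Phase Unwrapping on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-dimensional phase unwrapping, a surface must be recovered from samples that are known only up to multiples of $2\pi$. The $L^0$ formulation asks to minimize the total weight of the adjacent pairs of samples across which the recovered phase jumps by $\pi$ or more. This problem is NP-hard, and Bar-Yehuda and Yavneh approximated it within a factor of two on planar graphs. We show that, on planar graphs with arbitrary non-negative weights, a solution of cost at most $1+\epsilon$ times the minimum can be found deterministically with $2^{\mathrm{poly}(1/\epsilon)}\,n\log^2 n$ arithmetic operations. The same holds for the dual problem of covering a planar graph with integer vertex charges by trees of zero total charge. The main new tool is a voting procedure, which confines each unknown multiple of $2\pi$ to a list whose length depends only on $\epsilon$. Under the Exponential Time Hypothesis, the dependence on $\epsilon$ cannot be reduced to $2^{(1/\epsilon)^{o(1)}}$.

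## 1 Introduction

An interferometer measures the phase of a signal modulo $2\pi$. Before the measurements can be read as heights or displacements, the missing multiple of $2\pi$ must be restored at every sample. This task is called phase unwrapping, and it is a standard step in radar and optical interferometry [15]. If noise or steep terrain makes the local differences inconsistent, then every reconstruction has discontinuities. The $L^0$ formulation, which underlies the residue-cut methods that began with [17], seeks a reconstruction whose discontinuities have the least total weight. It is NP-hard even on grids [10].

Bar-Yehuda and Yavneh [4] gave a 2-approximation algorithm for this problem on planar graphs. They passed to the dual graph, where the task is to find a cheapest forest in which every tree has zero total charge. This is a form of the point-to-point connection problem, for which the primal-dual method also gives a factor of two [16, 19]. Later work includes algorithms designed for practical instances [20], and an $O(r)$-approximation for the related problem of minimizing the number of violated difference equations on $K_r$-minor-free graphs [2]. The factor of two has recently been improved for the Steiner forest problem [1, 18], which also has approximation schemes on planar graphs [5, 13]. Those results concern prescribed pairs of terminals, whereas a charge may be cancelled by any other charges. We know of no published constant ratio below two for phase unwrapping, even on grids.

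Here we replace the factor of two by $1+\epsilon$, for every $\epsilon>0$, on all planar graphs with non-negative weights. The algorithm is deterministic and takes $2^{\mathrm{poly}(1/\epsilon)}n\log^2 n$ steps. The polynomial in the exponent has high degree, so the result is theoretical. The algorithm of [4] also applies to the forest problem on non-planar graphs. We claim nothing new for that case, which has no approximation scheme unless P = NP.

Our algorithm follows the framework of Klein [21]: it first finds a light subgraph that contains a nearly optimal solution, and then solves the problem on this subgraph with a small additive error. For the first step we adapt the prize-collecting clustering of Bateni, Hajiaghayi and Marx [5], and its low-overlap version due to Eisenstat, Klein and Mathieu [13], from pairs to charges. We combine it with a sparsification theorem of Pilipczuk, Pilipczuk, Sankowski and van Leeuwen [22], which builds on [8].

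The second step needs a new idea. The unknown integers have a range that grows with the input, so layering followed by dynamic programming [3] would put $1/\epsilon$ in the exponent of $n$. We instead reduce to bounded treedepth, as Dvořák and Sereni [12] do, and let the edges vote on the value of each unknown. The vote leaves a bounded number of candidates. We prove that if it misses the optimal value of a vertex, then that vertex can be cut loose at little cost.

## 2 Problem Formulation

The samples are the vertices of a planar graph $G=(V,E)$ with weights $w:E\to\mathbb R_{\ge0}$. After scaling the period to 1, we are given $\psi:V\to[0,1)$. A solution is a function $\phi$ such that $\phi-\psi$ is integer-valued. Its cost is the total weight of the edges $\{u,v\}$ with $|\phi(u)-\phi(v)|\ge 1/2$. As in [4], the problem of minimizing this cost is called PUP.

We write $n=|V|+|E|$ and $w(F)=\sum_{e\in F}w(e)$, and we denote the optimal cost by $\mathrm{OPT}$. Loops and parallel edges are allowed. An arithmetic operation or a comparison counts as one step. The reductions in this section are those of [4], stated for arbitrary integers.

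### 2.1 From PUP to a labeling problem

An edge with $|\psi(u)-\psi(v)|=1/2$ is paid for by every solution, so we may remove it. For any other edge $e$, traversed from $u$ to $v$, let $d(e)$ be the integer nearest to $\psi(v)-\psi(u)$. With $x=\phi-\psi$, the edge is free of cost exactly when $x(u)-x(v)=d(e)$. Thus PUP is a special case of the following problem.

**Min Labeling Problem:** Each traversal of an edge $e$ has a value $d(e)\in\mathbb Z$, which changes sign when the traversal is reversed. A *labeling* $x:V\to\mathbb Z$ *satisfies* the edge $e$ from $u$ to $v$ if $x(u)-x(v)=d(e)$, and *violates* it otherwise. Find a labeling that minimizes the weight of the violated edges.

### 2.2 From labelings to balanced forests

Components can be treated separately, so let $G$ be connected and embedded in the plane. Let $G'=(V',E)$ be its dual, where each edge is identified with its dual edge. The *charge* $c(f)$ of a face $f\in V'$ is the sum of $d$ along the boundary walk that has $f$ on its right. The charges sum to zero. A vertex set is *balanced* if its total charge is zero. A set $F\subseteq E$ is *feasible* if every component of $(V',F)$ is balanced. Supersets of feasible sets are feasible.

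**Min $c$-UBCC Problem** (unbalanced-cut covering [4])**:** Given a graph with non-negative edge weights and integer vertex charges, find a feasible edge set of minimum weight.

**Proposition 1** *A set $F$ is feasible in $G'$ if and only if some labeling of $G$ satisfies every edge outside $F$. Such a labeling can be found in linear time. Moreover, every connected plane graph with charges that sum to zero is the dual of a Min Labeling instance. This instance can be constructed in linear time, with $|d|$ at most the sum of the positive charges.*

**Proof.** For a labeling $x$ and an edge $e$ from $u$ to $v$, put $r(e)=d(e)-x(u)+x(v)$. Regard $r(e)$ as a flow in $G'$ from the right of $e$ to its left. The net outflow at $f$ is $c(f)$, and the flow uses only violated edges. Hence the violated edges form a feasible set.

Conversely, if $F$ is feasible, then a spanning forest of $F$ carries an integer flow $r$ with net outflows $c$. The function $d-r$ sums to zero around every face of $G$, and therefore around every cycle. A graph search then yields $x$ with $x(u)-x(v)=d(e)-r(e)$ on all edges.

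For the last claim, take $d$ to be the flow with net outflows $c$ along a spanning tree. □

## 3 A $(1+\epsilon)$-approximation algorithm

**Theorem 1** *There is a deterministic algorithm that, given $0<\epsilon<1$ and an instance of PUP, Min Labeling or Min $c$-UBCC on a planar graph with non-negative weights, returns a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in $2^{\mathrm{poly}(1/\epsilon)}n\log^2n$ steps.*

For Min $c$-UBCC we assume, of course, that a feasible set exists. Sections 3.1 and 3.2 work in $G$ and obtain an additive error proportional to $w(E)$. Sections 3.3 and 3.4 work in $G'$ and reduce the total weight to $\mathrm{poly}(1/\epsilon)\,\mathrm{OPT}$. Section 3.5 combines the two parts.

### 3.1 A short list of labels

An *elimination forest* of a loopless graph is a rooted forest on its vertices in which the two ends of every edge are an ancestor and a descendant. Its *depth* is the largest number of vertices on a path from a root to a leaf.

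In this subsection we are given a Min Labeling instance, not necessarily planar, with an elimination forest of depth at most $h$. For a vertex $v$, let $U_v$ consist of $v$ and its descendants, and let $A_v$ be the set of its proper ancestors. Let $E_v$ be the set of edges with an end in $U_v$. Both ends of such an edge lie in $U_v\cup A_v$. An edge belongs to $E_v$ only if its lower end lies in $U_v$, so

$$\sum_{v\in V}w(E_v)\le h\,w(E).\tag{1}$$

Let $\deg(u)$ be the total weight of the edges at $u$, and fix an integer $s\ge2$.

**Algorithm Vote$(v,\alpha)$.** Input: a vertex $v$ and a labeling $\alpha$ of $A_v$.

1. For $u\in A_v$, let $L_i(u)=\{\alpha(u)\}$ for all $i$. For $u\in U_v$, let $L_0(u)=\emptyset$.
2. For $i=0,\dots,s-1$ and each $u\in U_v$, proceed as follows. An edge $e$ from $u$ to $u'$ *supports* the integer $\ell$ at $u$ if $\ell-d(e)\in L_i(u')$. Let $L_{i+1}(u)$ be the set of integers whose supporting edges at $u$ have total weight that is positive and at least $\deg(u)/s$.
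3. Return $L_s(v)\cup\{0\}$.

**Proposition 2** *Vote$(v,\alpha)$ returns at most $s^s+1$ integers. For every extension $x$ of $\alpha$ to $U_v$ there is an extension $\tilde x$ such that $\tilde x(v)$ is one of these integers, and the cost of $\tilde x$ on $E_v$ exceeds that of $x$ by at most $4w(E_v)/s$.*

**Proof.** Suppose that all lists $L_i$ have size at most $s^i$. Then each edge supports at most $s^i$ integers at $u$, so the total support at $u$ is at most $s^i\deg(u)$. Hence $|L_{i+1}(u)|\le s^{i+1}$, and the first claim follows by induction.

Enlarging the lists can only increase support. Since $L_0(u)\subseteq L_1(u)$ for all $u$, it follows that $L_i(u)\subseteq L_{i+1}(u)$ for all $i$. Thus the sets

$$X_i=\{u\in U_v: x(u)\in L_i(u)\}$$

form an increasing chain. If $v\in X_s$, take $\tilde x=x$. Otherwise, since the degrees in $U_v$ sum to at most $2w(E_v)$, there is an $i<s$ with

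$$\sum_{u\in X_{i+1}\setminus X_i}\deg(u)\le 2w(E_v)/s.\tag{2}$$

Let $S=U_v\setminus X_{i+1}$, which contains $v$. Obtain $\tilde x$ from $x$ by subtracting $x(v)$ from every label in $S$. Then $\tilde x(v)=0$.

An edge that is satisfied by $x$ and violated by $\tilde x$ joins some $u\in S$ to some $u'\notin S$. The edges with $u'\in X_{i+1}\setminus X_i$ weigh at most $2w(E_v)/s$, by (2). For each remaining edge we have $u'\in X_i\cup A_v$, so $x(u')\in L_i(u')$. Since $x$ satisfies this edge, it supports $x(u)$ at $u$ when $L_{i+1}(u)$ is formed. But $x(u)\notin L_{i+1}(u)$, so these edges weigh at most $\deg(u)/s$ for each $u$. Summing over $u\in S$ gives at most another $2w(E_v)/s$. □

**Algorithm Search$(v,\alpha)$.** Output: an extension of $\alpha$ to $U_v$.

1. For each $\ell\in\mathrm{Vote}(v,\alpha)$, extend $\alpha$ by giving $v$ the label $\ell$. Call Search on every child of $v$ with this extension, and combine the results.
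2. Return the combined labeling of least cost on $E_v$.

**Proposition 3** *Calling Search on every root yields a labeling of cost at most $\mathrm{OPT}+4h\,w(E)/s$, in $2^{O(hs\log s)}n\log n$ steps.*

**Proof.** We show by induction that the cost of Search$(v,\alpha)$ on $E_v$ exceeds that of the best extension of $\alpha$ by at most $\frac4s\sum_{u\in U_v}w(E_u)$. By Proposition 2, fixing the label of $v$ to a suitable candidate raises the best cost by at most $4w(E_v)/s$. Now $E_v$ is the disjoint union of the edges from $v$ to $A_v$ and the sets $E_z$ for the children $z$ of $v$. Once $v$ is labeled, the children's problems are therefore independent, and their errors add. This proves the claim, and (1) gives the bound on the cost.

Search is called at most $(s^s+1)^{h-1}$ times on each vertex $v$. Votes are counted by sorting, so a call takes $s^{O(s)}(h+|U_v|+|E_v|)\log n$ steps apart from its recursive calls. Finally, $\sum_v(|U_v|+|E_v|)\le hn$. □

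### 3.2 An additive approximation

Dvořák and Sereni [12] proved that removing a small fraction of the weight of a planar graph leaves an elimination forest of bounded depth. The next two propositions give a version of their result with a weaker depth bound and the running time that we need. We use the planar product structure theorem.

**Theorem 2** ([11]; algorithm in [9]) *For a planar graph $G$ one can compute in linear time a function $\lambda:V\to\mathbb Z$ and a partition $\mathcal P$ of $V$ with the following properties. The values of $\lambda$ at adjacent vertices differ by at most one. Each part has at most three vertices with any given value of $\lambda$. The quotient graph $G/\mathcal P$ has treewidth at most three.*

**Proposition 4** *Let $M$ be a chordal graph with non-negative vertex weights of total $\Omega$, whose cliques have at most $j+1$ vertices. Let $a\ge2$ be an integer. One can find a vertex set $X$ of weight at most $j\Omega/a$ and an elimination forest of $M-X$ of depth at most $a^j$. For fixed $j$, this takes $O(a|M|)$ steps, where $|M|$ counts vertices and edges.*

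**Proof.** We use induction on $j$. For $j=0$ there are no edges. Let $j\ge1$, assume that $M$ is connected, and let $V_0,V_1,\dots$ be the layers of a breadth-first search from one vertex. We need two standard facts.

First, for $i\ge1$, the neighbors in $V_{i-1}$ of a component $C$ of $M[V_i]$ form a clique. Suppose that two of them, $p$ and $q$, are not adjacent. Take a shortest $p$–$q$ path with interior in $C$, and a shortest one with interior in $V_0\cup\dots\cup V_{i-2}$. Together they form an induced cycle of length at least four, which is impossible.

Second, a clique $K\subseteq V_i$ has at most $j$ vertices. This is clear for $i=0$. For $i\ge1$ it suffices to find a common neighbor of $K$. Choose $p\in V_{i-1}$ with the most neighbors in $K$, and suppose that $p$ is not adjacent to some $u\in K$. Let $q\in V_{i-1}$ be a neighbor of $u$. By the choice of $p$, some $u'\in K$ is adjacent to $p$ and not to $q$. By the first fact, $p$ and $q$ are adjacent. Then $p,u',u,q$ is an induced cycle, a contradiction.

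Now remove all layers whose index lies in one residue class modulo $a$, chosen so that the weight removed is at most $\Omega/a$. Apply the induction hypothesis, with $j-1$, to each component $C$ of each remaining layer. This removes a further weight of at most $(j-1)\Omega/a$.

The surviving neighbors of $C$ in the preceding layer form a clique, so they lie on one root-to-leaf path of the forest built there. If there are any, make the roots of the forest of $C$ children of the deepest one. The result is an elimination forest. A root-to-leaf path meets fewer than $a$ layers, so the depth is at most $a\cdot a^{j-1}$. Each of the $j$ levels of recursion takes $O(a|M|)$ steps. □

**Proposition 5** *Given a loopless weighted planar graph and an integer $a\ge2$, one can delete edges of total weight at most $7w(E)/a$ and find an elimination forest of depth at most $3a^4$ for the remaining graph, in $\mathrm{poly}(a)\,n\log n$ steps.*

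**Proof.** Apply Theorem 2. Delete the edges between the levels $\lambda=i$ and $\lambda=i+1$, for all $i$ in the residue class modulo $a$ for which these edges are lightest. They weigh at most $w(E)/a$. The vertices are now divided into *bands* of at most $a$ consecutive levels, with no edges between bands.

Using a tree decomposition of width three, found in linear time [7], extend $G/\mathcal P$ to a chordal graph whose cliques have at most four vertices. Give each part the sum of the original weighted degrees of its vertices. These weights total $2w(E)$. Proposition 4 gives a set $X$ of parts of weight at most $6w(E)/a$, and an elimination forest of depth at most $a^3$ on the other parts. Delete all edges that touch a part in $X$, and make the vertices of these parts isolated roots.

For each band and each other part that meets it, arrange the at most $3a$ common vertices in a path. Hang this path below the path of the nearest ancestor part that meets the same band, if there is one. Finding that part takes at most $a^3$ dictionary lookups. We obtain an elimination forest of depth at most $3a\cdot a^3$. □

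**Theorem 3** *For $0<\delta<1$ and a planar Min Labeling instance, a labeling of cost at most $\mathrm{OPT}+\delta\,w(E)$ can be found deterministically in $2^{O(\delta^{-9}\log(2/\delta))}n\log n$ steps.*

**Proof.** Loops contribute the same cost to every labeling and can be ignored. Apply Proposition 5 with $a=\lceil14/\delta\rceil$. Then apply Proposition 3 to the remaining graph with $h=3a^4$ and $s=\lceil8h/\delta\rceil$. Each step loses at most $\delta\,w(E)/2$, and $hs=O(\delta^{-9})$. □

### 3.3 Growing moats in rounds

We now turn to the dual graph. Put $k=\lceil47/\epsilon\rceil$.

We first round the weights. Let $\tau\ge0$ be the least number for which the edges of weight at most $\tau$ form a feasible set. It can be found by sorting the edges and merging components. If $\tau=0$, these edges are an optimal solution. Otherwise $\tau\le\mathrm{OPT}\le n\tau$. Put $\mu=\tau/(kn)$ and

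$$\hat w(e)=2\big(\lfloor w(e)/\mu\rfloor+1\big),\qquad\text{so that}\qquad w(e)\le\tfrac{\mu}{2}\hat w(e)\le w(e)+\mu.$$

A solution has at most $n$ edges, and $n\mu\le\mathrm{OPT}/k$. Hence a $\rho$-approximation for $\hat w$ is a $(1+1/k)\rho$-approximation for $w$. We may therefore assume from now on that

$$\text{the weights are positive even integers, and }\ 0<\mathrm{OPT}\le4kn^2.\tag{3}$$

The following is the moat-growing procedure of Goemans and Williamson [16], except that a moat may stop only at times that are powers of two. This restriction makes the procedure fast. Like the delayed stopping rule of [13], it also bounds the nesting depth of the stopped moats. We say that an edge *crosses* a vertex set if exactly one of its ends lies in the set.

**Algorithm Grow.** Input: a connected graph with positive even weights, a set of initially live vertices, and a survival rule.

1. Start with an empty forest $Y$, and with $y_S=0$ for all vertex sets $S$. The components of $Y$ are called *moats*, and each is *live* or *dormant*. The singletons that are not initially live are dormant, and are said to *retire* at time 0.
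2. As time runs, increase $y_S$ at unit rate for every live moat $S$. An edge is *tight* if its weight equals the sum of $y_S$ over the sets that it crosses. Whenever an edge between two moats is tight, add it to $Y$ and make the merged moat live. Ties are processed one at a time.
3. At the *checkpoints* $t=1,2,4,\dots$, after all merges at time $t$, apply the survival rule to every live moat. A moat that fails *retires* and becomes dormant. Stop when no moat is live.
4. While some retired set is crossed by exactly one edge of the forest, delete that edge. Return the resulting forest $Z$.

Every merge involves a live moat, so the number of live moats never increases. Let $\Lambda=\sum_Sy_S$, which is the integral of this number over time. The run lasts at most $\Lambda$ time units, so the number $J$ of checkpoints is $O(\log(2+\Lambda))$.

The retired sets form a laminar family, and each vertex lies in at most $J+1$ of them. Let $D(v)$ be the smallest retired set containing $v$. The vertex $v$ lies in live moats from time 0 until $D(v)$ retires.

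**Proposition 6** *Every terminating run of Grow has the following properties.*

1. *For every edge set $K$, the sum of $y_S$ over the sets $S$ crossed by an edge of $K$ is at most $w(K)$.*
2. *$w(Z)\le2\Lambda$.*
3. *If $D(u)=D(v)$, then $u$ and $v$ lie in the same component of $Z$.*
4. *The run takes $O((J+1)\,n\log n)$ steps, provided that the survival rule takes linear time per checkpoint.*

**Proof.** For every edge, the sum of $y_S$ over the sets that it crosses is at most its weight. This gives part 1.

Equality holds for the edges of $Z$. Thus $w(Z)$ is the integral over time of the sum, over the live moats, of the number of edges of $Z$ crossing the moat. At any time, contracting the moats turns the edges of $Z$ between them into a forest. By step 4, no dormant moat is a leaf of this forest. The degrees of the live moats therefore sum to at most twice their number, which gives part 2.

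If $D(u)=D(v)$, then $u$ and $v$ lie in exactly the same retired sets. They are joined by a path in $Y$, and this path crosses each retired set an even number of times. So step 4 cannot delete a first edge of the path. This gives part 3.

For part 4, call $\sum_{S\ni v}y_S$ the *load* of $v$. An edge between two moats is tight when the loads of its ends sum to its weight. Between consecutive checkpoints, each vertex passes from a dormant moat to a live one at most once. The time at which an edge is due to become tight therefore changes at most twice. A priority queue of edges and a union-find structure simulate the interval in $O(n\log n)$ steps. For step 4, maintain the forest edges that cross each retired set. Each edge crosses at most $2(J+1)$ such sets. □

**Remark 1** All event times are integers. Indeed, since the weights are even, the loads within a moat all have the same parity. Every live moat contains a vertex whose load equals the current time. Hence an edge between two live moats has even slack at integer times.

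We run Grow twice. The first run gives a rough solution.

**Proposition 7** *A feasible forest $F_0$ with $w(F_0)\le4\,\mathrm{OPT}$ can be found in $O(n\log n\log(kn))$ steps.*

**Proof.** Run Grow on $G'$. The vertices of nonzero charge are initially live, and a moat survives if and only if it is unbalanced.

Let $\nu(t)$ be the number of unbalanced moats at time $t$. This function is non-increasing. Every unbalanced moat is live and is crossed by an optimal solution, so $\int\nu(t)\,dt\le\mathrm{OPT}$ by Proposition 6(1). For $2^j\le t<2^{j+1}$, the number of live moats is at most $\nu(2^j)\le\nu(t/2)$. For $t<1$ no merge has occurred, so this number equals $\nu(t/2)$. Therefore the run terminates with $\Lambda\le2\,\mathrm{OPT}$, and its output $F_0$ weighs at most $4\,\mathrm{OPT}$. The running time follows from (3).

Every retired set $D$ is balanced. The class $\{v:D(v)=D\}$ is obtained from $D$ by removing disjoint retired sets, so it is balanced too. By Proposition 6(3), each component of $F_0$ is a union of such classes. □

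The second run is a form of prize-collecting clustering [5]. Contract each component of $(V',F_0)$ to a *node*, and call the resulting graph $N$. Every node is balanced. Give the node $p$ a *budget* $b(p)$, equal to $k$ times the weight of the edges of $F_0$ inside it.

Run Grow on $N$, with the nodes of positive budget initially live, and with the following rule at checkpoint $t$. If the remaining budgets in a live moat total at least $t$, deduct a total of $t$ from them, and let the moat survive. Otherwise deduct all that remains, and let the moat retire. From now on, $Z$, $J$ and $D(p)$ refer to this run.

**Proposition 8** *The second run has $J=O(\log(kn))$ and $w(F_0\cup Z)\le20k\,\mathrm{OPT}$. Moreover, let $K$ be any edge set, and let $Q$ be the set of nodes $p$ whose component under $K$ in $N$ is not contained in $D(p)$. Then $\sum_{p\in Q}b(p)\le2w(K)$.*

**Proof.** The budgets total $B=k\,w(F_0)$. The growth during $[0,1)$ equals the number of initially live nodes, which is at most $B$. For a checkpoint $t$, the growth during $[t,2t)$ is at most $t$ times the number of survivors, and each survivor has paid $t$. Hence $\Lambda\le2B$. This bounds $J$, by (3), and gives

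$$w(F_0\cup Z)\le(1+4k)\,w(F_0)\le20k\,\mathrm{OPT}.$$

A node $p$ has paid its entire budget by the time $D(p)$ retires. Let $m_t$ be the number of moats in which some node of $Q$ pays a positive amount at checkpoint $t$. Each moat pays at most $t$, so $\sum_{p\in Q}b(p)\le\sum_t t\,m_t$.

Choose one paying node $p\in Q$ in each of these $m_t$ moats. Throughout the interval $(t/2,t)$, the chosen nodes lie in distinct live moats, and the moat of $p$ is a subset of $D(p)$. By the definition of $Q$, each of these moats is crossed by an edge of $K$. The intervals $(t/2,t)$ for different checkpoints are disjoint, so Proposition 6(1) gives $\sum_t m_t\,t/2\le w(K)$. □

### 3.4 A light subgraph

A *brick* is a connected plane graph whose outer face is bounded by a simple cycle, called its perimeter.

**Theorem 4** ([22, Theorem 1.7]) *Let $B$ be a brick with positive edge weights and perimeter $\partial B$, and let $\sigma>0$. In $\mathrm{poly}(1/\sigma)|B|\log|B|$ time one can find a subgraph $\hat H\supseteq\partial B$ of weight at most $\mathrm{poly}(1/\sigma)\,w(\partial B)$ with the following property. For every set of pairs of perimeter vertices, and every forest $K$ in $B$ that connects these pairs, $\hat H$ contains a forest of weight at most $w(K)+\sigma\,w(\partial B)$ that connects them.*

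We apply this theorem by cutting the plane along a tree, as in [8, 22].

**Proposition 9** *Let $R$ be a connected plane graph with positive weights, let $T$ be a tree in $R$ with at least one edge, and let $\sigma>0$. In $\mathrm{poly}(1/\sigma)|R|\log|R|$ time one can find an edge set $H_T$ of $R$ that contains $T$, has weight at most $\mathrm{poly}(1/\sigma)\,w(T)$, and has the following property. For every edge set $K$ of $R$, some $\tilde K\subseteq H_T$ of weight at most $w(K)+2\sigma\,w(T)$ connects every two vertices of $T$ that $K$ connects.*

**Proof.** By deleting loops and subdividing edges, we may assume that $R$ is simple and that $T$ has at least two edges. Cut the plane open along $T$. This doubles the edges of $T$ and splits each of its vertices $v$ into one copy for each edge of $T$ at $v$. Taking the new face as the outer face gives a brick whose perimeter weighs $2w(T)$. Let $H_T$ be the image in $R$ of the subgraph given by Theorem 4.

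Lift $K$ to the brick, using one copy of each edge of $K\cap T$. Apply Theorem 4 to a spanning forest of the lift and to all pairs of perimeter vertices that it connects. Let $\tilde K$ be the image of the resulting forest. A path in $K$ between two vertices of $T$ splits into subpaths whose ends lie in $T$ and whose internal vertices do not. Each subpath lifts to a path between perimeter vertices, so $\tilde K$ connects its ends. □

**Theorem 5** *Under assumption (3), one can find in $\mathrm{poly}(k)\,n\log^2n$ steps an edge set $H\supseteq F_0$ of weight at most $\mathrm{poly}(k)\,\mathrm{OPT}$ that contains a feasible set of weight at most $(1+44/k)\,\mathrm{OPT}$.*

**Proof.** *Construction.* The set $F_0\cup Z$ is a forest in $G'$. Let $T_1,\dots,T_q$ be its components that have at least one edge. Every vertex of nonzero charge lies in one of them, because $F_0$ is feasible.

Let $R_i$ be the subgraph of $G'$ induced by the union of the sets $D(p)$, uncontracted, over all nodes $p$ of $T_i$. It contains $T_i$. It is connected, since each $D(p)$ is connected and meets $T_i$. By Proposition 6(3), a given retired set equals $D(p)$ for nodes of at most one tree. Each vertex, and hence each edge, therefore lies in at most $J+1$ of the graphs $R_i$. They have total size $O(Jn)$, and can be listed in $O(Jn\log n)$ steps from the lists of retired sets containing each vertex.

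Apply Proposition 9 to each pair $(R_i,T_i)$ with $\sigma=1/k^2$, and let $H=\bigcup_iH_{T_i}$. The bounds on the time and on $w(H)$ follow from Propositions 6–9.

*A cheap subset of $H$.* Let $F^*$ be an optimal solution. Let $Q$ be the set of nodes that Proposition 8 associates with $F^*$, and let $F_Q$ consist of the edges of $F_0$ inside the nodes of $Q$. Then

$$w(F_Q)=\frac1k\sum_{p\in Q}b(p)\le\frac2k\,\mathrm{OPT}.\tag{4}$$

Call a vertex of $G'$ *pending* if its charge is nonzero and its node is not in $Q$. Consider a component $C$ of $(V',F^*\cup F_Q)$ that contains a pending vertex, and let $p$ be the node of that vertex. The image of $C$ in $N$ is connected by $F^*$. Since $p\notin Q$, this image lies in $D(p)$.

If $p'$ is the node of another pending vertex of $C$, then $p'\in D(p)$, and symmetrically $p\in D(p')$. By minimality, $D(p)=D(p')$. Proposition 6(3) now shows that all pending vertices of $C$ lie in one tree $T_i$. Also, $C$ is a subgraph of $R_i$. We assign $C$ to this index $i$.

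Let $K_i$ be the set of edges of the components assigned to $i$. The sets $K_i$ are disjoint subsets of $F^*\cup F_Q$. Let $\tilde K_i\subseteq H_{T_i}$ be given by Proposition 9, and put

$$\tilde F=F_Q\cup\bigcup_i\tilde K_i\subseteq H.$$

By (4) and Proposition 8,

$$w(\tilde F)\le w(F^*)+2w(F_Q)+\frac2{k^2}\sum_iw(T_i)\le\Big(1+\frac4k+\frac{40}k\Big)\mathrm{OPT}.$$

*Feasibility.* Each component $C$ considered above is balanced, because $F^*$ is feasible. It contains each node of $Q$ either entirely or not at all, and every node is balanced. Hence the pending vertices of $C$ form a balanced set, which we call a *group*. The group lies in $T_i$ and is connected by $K_i$, so it is connected by $\tilde K_i$. Each node of $Q$ is connected by $F_Q$. Every component of $(V',\tilde F)$ is thus a disjoint union of groups, nodes of $Q$, and vertices of charge zero. It is therefore balanced. □

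### 3.5 The approximation scheme

**Algorithm Unwrap$(G,w,d,\epsilon)$**

1. Form the dual graph and its charges, and round the weights as in Section 3.3. (If $\tau=0$, return a labeling of cost zero.)
2. Compute $F_0$ and $H$ by Proposition 7 and Theorem 5.
3. Find a labeling $x_0$ of $G$ that satisfies all edges outside $F_0$. For each edge $e$ from $u$ to $v$, replace $d(e)$ by $d(e)-x_0(u)+x_0(v)$.
4. Contract in $G$ all edges outside $H$. Let $\Gamma$ be the resulting planar graph, whose edge set is $H$.
5. Apply Theorem 3 to $\Gamma$ with $\delta=w(F_0)/(4k\,w(H))$. Regard the result as a labeling $x$ of $G$, and return $x_0+x$.

**Proof of Theorem 1.** By Section 2 it suffices to treat Min Labeling on a connected plane graph. The cost of $x$ for the new values of $d$ equals the cost of $x_0+x$ for the old ones. After step 3, $d$ vanishes outside $F_0$, and hence outside $H$. The labelings of $\Gamma$ therefore correspond, with equal cost, to the labelings of $G$ that satisfy every edge outside $H$. By Theorem 5 and Proposition 1, one of these costs at most $(1+44/k)\,\mathrm{OPT}$.

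Step 5 adds an error of at most $\delta\,w(H)=w(F_0)/(4k)\le\mathrm{OPT}/k$. Taking the rounding into account, the approximation ratio is at most

$$(1+1/k)(1+45/k)\le1+47/k\le1+\epsilon.$$

Since $w(F_0)\ge\mathrm{OPT}$ and $w(H)\le\mathrm{poly}(k)\,\mathrm{OPT}$, we have $1/\delta\le\mathrm{poly}(k)$. Step 5 thus takes $2^{\mathrm{poly}(k)}n\log n$ steps, and the other steps take $\mathrm{poly}(k)\,n\log^2n$. □

### 3.6 Tightness of the result

Min $c$-UBCC contains the Steiner tree problem. Given $r+1$ terminals, put charge $-r$ on one of them and charge $1$ on each of the others. An edge set is then feasible exactly when it connects all the terminals. By [6], Theorem 1 therefore cannot be extended to Min $c$-UBCC on general graphs unless P = NP.

The same reduction shows that the dependence on $\epsilon$ has the right form. The argument is a routine variation on the hardness proof of [10]. Recall that the Exponential Time Hypothesis (ETH) implies that 3-SAT with $z$ variables cannot be solved in time $2^{o(z)}$.

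**Proposition 10** *Consider PUP on planar graphs with unit weights. Unless P = NP, it has no $(1+\epsilon)$-approximation algorithm with running time $\mathrm{poly}(n,1/\epsilon)$. Under ETH, there is a constant $\beta>0$ such that it has none with running time $2^{O(\epsilon^{-\beta})}n^{O(1)}$.*

**Proof.** The Steiner tree problem is NP-hard on planar graphs with unit weights, indeed on grids [14]. Take an instance with $m$ edges and $r+1$ terminals. The charges above and Proposition 1 turn it into a planar Min Labeling instance with the same optimum and with $|d|\le r$.

Orient each edge $e$ so that $d(e)\ge0$, and replace it by a path of $3d(e)+3$ edges of unit weight. Along the path, let $\psi$ take the values $0,\frac23,\frac13$, repeated $d(e)$ times and followed by four zeros. All original vertices then have $\psi=0$, and the values defined in Section 2.1 sum to $d(e)$ along the path. Given the labels of its ends, the path can be labeled with no violation if they satisfy $e$. Otherwise exactly one violation is necessary and sufficient. The resulting PUP instance therefore has the same optimum, which is at most $m$.

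A $(1+\epsilon)$-approximation with $\epsilon=1/(m+1)$ is exact on this instance, which proves the first claim. For the second, composing polynomial reductions from 3-SAT with $z$ variables gives $m\le z^C$ for some constant $C$. Any $\beta<1/C$ would then yield a running time of $2^{o(z)}$. □
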